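\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\defeq}{\overset{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CF}{C_{\mathrm{F}}}
\newcommand{\CW}{C_{\mathrm{WF}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Capacity of FIFO Queues Within Absolute Constants, and the Heavy-Traffic Gain from Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the timing capacity $C(\lambda)$ of a first-in-first-out queue used without feedback at output rate $\lambda$. The service time is nonconstant, has finite mean $1/\mu$, and either is integer-valued or has a density with finite differential entropy. For every such service time and every $0<\lambda<\mu$, we determine $C(\lambda)$ within absolute (though large) constant factors. The formula involves only the mean, the entropy, and the mean absolute deviation of the service time. It shows that $C(\lambda)$ is always of order $1-\rho$ as the load $\rho=\lambda/\mu$ tends to one.

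We also compute the capacity per unit idle time under weak, generalized, and full feedback. For bounded service times (in continuous time, with a density that is Lipschitz on an interval and zero outside it), the feedback capacities are asymptotic to explicit multiples of $(1-\rho)\ln\frac{1}{1-\rho}$. Feedback therefore multiplies their heavy-traffic capacity by an unbounded factor. The converse rests on a distribution-free bound on how often a random walk touches an arbitrary deterministic reflecting barrier.
\end{abstract}

\section{Introduction}
In the timing channel of Anantharam and Verd\'u~\cite{AV}, a message determines when packets join a First-In-First-Out (FIFO) single-server queue, and the receiver sees only when they leave. Let $S$ be the service time, $\mu=1/\E[S]$ the service rate, and $\lambda<\mu$ the output rate. The load and the mean idle time of the server per packet are
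\[
\rho\defeq\frac{\lambda}{\mu}\qquad\text{and}\qquad\delta\defeq\frac1\lambda-\frac1\mu .
\]
A transmitter that observes the departures can choose each idle period $W$ at will, and the resulting full feedback capacity is~\cite{AV,BA}
\begin{equation}
\CF(\lambda)=\lambda\sup_{W\ge0:\ \E[W]\le\delta}I(W;W+S),
\label{eq:CF}
\end{equation}
with $W$ independent of $S$. For memoryless service, \eqref{eq:CF} is also the capacity $C(\lambda)$ without feedback. For general service times in continuous time, the bounds of~\cite{AV} are
\begin{equation}
\lambda\ln(\mu/\lambda)\le C(\lambda)\le\CF(\lambda).
\label{eq:old}
\end{equation}

Aptel and Tchamkerten~\cite{AT} found the first service times for which feedback increases capacity. Their tool was weak feedback, which reveals when packets begin service. Sahasranand and Tchamkerten~\cite{ST} introduced a generalized feedback that ranges from weak to full, and used it to address service times with bounded support. These works concern strict inequalities between capacities. They leave open how large $C(\lambda)$ is, and hence how much feedback is worth.

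In this paper we answer both questions up to absolute constant factors. Let $\sigma$ be the mean absolute deviation of $S$ about its median. For every service time with finite mean and a density of finite entropy $H(S)$, and for every $0<\lambda<\mu$, we prove
\begin{equation}
C(\lambda)\asymp\frac{1-\rho}{\sigma+\delta}\Big[\ln\big(4e(\sigma+\delta)\big)-H(S)\Big].
\label{eq:intro}
\end{equation}
The implied constants depend neither on the law of $S$ nor on $\lambda$. A parallel formula holds in discrete time. Each of the two bounds in~\eqref{eq:old} can be off by an arbitrarily large factor.

By~\eqref{eq:intro}, without feedback a unit of idle time can carry only a finite amount of information. With feedback it may carry an unlimited amount. For instance, if $S$ is uniform on $[0,1]$, we find that as $\rho\uparrow1$
\[
C(\lambda)\asymp1-\rho,\qquad\text{whereas}\qquad\CW(\lambda)\sim\CF(\lambda)\sim(1-\rho)\ln\frac1{1-\rho},
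\]
where $\CW$ is the weak feedback capacity. We obtain the exact coefficient under generalized feedback for all bounded service times in discrete time, and under a Lipschitz condition in continuous time. We also characterize the service times, bounded or not, for which $\CF(\lambda)/C(\lambda)$ is unbounded.

The gap has a simple origin. With feedback, the transmitter can place its few idle periods anywhere, and the position of each conveys about $\ln(1/\delta)$ nats. Without feedback, the server idles when a random walk meets a barrier fixed in advance by the codeword. We show that these meetings come in clusters at every time scale, whatever the barrier. Their positions then have bounded entropy per unit of idle time. The main work is to prove this for arbitrary barriers with a constant that does not depend on the step distribution.

\subsection*{Related work}
Discrete-time queues were analyzed in~\cite{BA,PG}. Bounds tailored to bounded service times appear in~\cite{Sellke}, and decoding under general service times is studied in~\cite{SV}. Much finer results are available for exponential service; see the recent paper~\cite{FGZ} and its references. We are not aware of earlier upper and lower bounds on $C(\lambda)$ that match in order uniformly over service laws and rates.

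Our feedback results use known techniques. These are the on-off signaling and divergence bound of Verd\'u's capacity per unit cost~\cite{Verdu}, the description of idle times under weak feedback in~\cite{AT}, and an auxiliary output distribution of the kind used for the low-power Poisson channel~\cite{LSVW}. On the probabilistic side, idle periods under renewal arrivals were bounded in~\cite{Marshall}, and records of random walks with constant drift were analyzed in~\cite{MSW}. Both rely on a renewal structure, which an arbitrary codeword does not have.

Section~\ref{s:model} describes the model. The results are stated in Section~\ref{s:results} and proved in Section~\ref{s:proofs}. Section~\ref{s:conclusion} discusses what remains open.

\subsubsection*{Notation}
Information is measured in nats. We write $(x)_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The law of $Y$ is $P_Y$, its entropy or differential entropy is $H(Y)$, and $\KL(\cdot\|\cdot)$ is relative entropy. For integrable $Y$ we set
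\[
\sigma(Y)\defeq\min_{c\in\mathbb{R}}\E|Y-c|,
\]
a minimum attained at any median. The relation $A\asymp B$ means that $B/K\le A\le KB$ for an absolute constant $K$, and $A\sim B$ means that $A/B\to1$.

\section{System Model and Preliminaries}
\label{s:model}
The queue starts empty, and $d_0=0$. Packet $i$ arrives at time $a_i$, where $0\le a_1\le a_2\le\cdots$. It begins service and departs at times
\[
b_i=\max\{a_i,d_{i-1}\}\qquad\text{and}\qquad d_i=b_i+S_i .
\]
The $S_i$ are i.i.d.\ copies of $S\ge0$, independent of the message. The idle time before packet $i$ and the interdeparture time are
\[
W_i\defeq(a_i-d_{i-1})_+\qquad\text{and}\qquad D_i\defeq d_i-d_{i-1}=W_i+S_i .
\]

\emph{Standing assumptions.} The service time is not constant and has finite mean $1/\mu$, so that $\sigma\defeq\sigma(S)\in(0,\infty)$. In the \emph{discrete setting} all times are integers and $f$ is the probability mass function of $S$. In the \emph{continuous setting} times are real, $S$ has a density $f$, and $H(S)$ is finite. A statement that names no setting applies to both. Integrals over the time axis are sums in the discrete setting.

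\begin{defn}[Codes and capacity~\cite{AV}]
An $(n,M_n,n/\lambda,\epsilon_n)$-code without feedback assigns arrival times $a^n$ to each value of a message $U$, uniform on $M_n$ values. It must satisfy $\E[d_n]\le n/\lambda$, and $U$ must be recoverable from $d^n$ with error probability at most $\epsilon_n$. The capacity $C(\lambda)$ is the supremum of $\liminf_n\lambda(\ln M_n)/n$ over sequences of such codes with $\epsilon_n\to0$.
\end{defn}

\begin{defn}[Generalized feedback~\cite{ST}]
Fix $\tau\in[0,\infty]$, an integer or $\infty$ in the discrete setting, and let $c_i\defeq b_i+\min\{S_i,\tau\}$. Under g-feedback, $a_i$ may depend on $U$ and on $(b_j,c_j)_{j<i}$. The corresponding capacity is $\CF^\tau(\lambda)$. Weak feedback and full feedback are the extreme cases $\CW=\CF^0$ and $\CF=\CF^\infty$.
\end{defn}

Note that $\lambda\delta=1-\rho$, and that the constraint on $d_n$ is equivalent to
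\begin{equation}
\sum_{i=1}^n\E[W_i]\le n\delta .
\label{eq:budget}
\end{equation}

Let $h(x)$ be the largest entropy of a nonnegative random variable with mean $x$:
\[
h(x)\defeq\begin{cases}\ln(ex)&\text{in the continuous setting,}\\(1+x)\ln(1+x)-x\ln x&\text{in the discrete setting.}\end{cases}
\]
This function is increasing and concave, with $h'(x)=1/x$ and $h'(x)=\ln(1+1/x)$, respectively. In both cases $h'(x)\le4h'(4x)$. Define
\[
\Lambda(w)\defeq h(4w)-H(S),\qquad w\ge\sigma .
\]

We have $H(Y)\le h(2\E|Y-c|)$ for any constant $c$, taken to be an integer in the discrete setting. In the continuous setting this is the maximum entropy property of the Laplace density. In the discrete setting it follows by enumerating the integers as $0,-1,1,-2,2,\ldots$, which gives $z$ a nonnegative label of at most $2|z|$. Taking for $c$ a median of $S$, we get $H(S)\le h(2\sigma)$ and
\begin{equation}
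I(W;W+S)\le h(2\sigma+2\E[W])-H(S)
\label{eq:maxent}
\end{equation}
for every $W\ge0$ independent of $S$. Concavity then gives
\begin{equation}
\Lambda(\sigma)\ge h(4\sigma)-h(2\sigma)\ge2\sigma h'(4\sigma)\ge\tfrac12\sigma h'(\sigma)>0 .
\label{eq:Lam}
\end{equation}

\section{Results}
\label{s:results}
Our main result determines the order of the capacity without feedback.

\begin{thm}
\label{thm:main}
There is an absolute constant $K$ such that, for every service time satisfying the standing assumptions and every $0<\lambda<\mu$,
\[
\frac{\Psi(\lambda)}{K}\le C(\lambda)\le K\,\Psi(\lambda),\qquad\text{where}\qquad\Psi(\lambda)\defeq(1-\rho)\,\frac{\Lambda(\sigma+\delta)}{\sigma+\delta}.
\]
In particular, for each such service time, $C(\lambda)/(1-\rho)$ stays bounded away from $0$ and $\infty$ as $\rho\uparrow1$.
\end{thm}

The proof gives $K=10^9$. We have not optimized this value, and the theorem is meant to describe the dependence on $P_S$ and $\lambda$ rather than to supply numerical estimates. For $\delta\ge\sigma$ the upper bound follows from~\eqref{eq:CF}. The difficulty lies in the range $\delta<\sigma$, where the bound can fail if feedback is allowed.

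For regular densities the formula simplifies. It becomes the exponential server capacity $\lambda\ln(\mu/\lambda)=\lambda\ln(1+\mu\delta)$, with $\sigma$ in place of the mean service time.

\begin{cor}
\label{cor:regular}
In the continuous setting, if $\sigma\sup f\le A$, then $C(\lambda)$ is within factors depending only on $A$ of $\lambda\ln(1+\delta/\sigma)$. In particular, $C(\lambda)\asymp\lambda\ln(1+\delta/\sigma)$ for all log-concave service densities.
\end{cor}

The converse in Theorem~\ref{thm:main} comes from an inequality for random walks. Let $Z_1,Z_2,\ldots$ be i.i.d.\ copies of an integrable real random variable $Z$, and put $\sigma_k\defeq\sigma(Z_1+\cdots+Z_k)$. Given a \emph{barrier} $x_1,\ldots,x_n\in\mathbb{R}$, define
\begin{equation}
V_1=x_1,\qquad V_{i+1}=\max\{x_{i+1},V_i+Z_i\}.
\label{eq:walk}
\end{equation}
We call $i$ a \emph{contact} if $V_i=x_i$. Let $R$ be the number of contacts in $\{1,\ldots,n\}$, and let
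\[
L\defeq\sum_{i=1}^{n-1}(x_{i+1}-V_i-Z_i)_+
\]
be the total \emph{lift} given to the walk by the barrier.

\begin{thm}
\label{thm:contacts}
For every integrable step law, every $n\ge1$, and every deterministic barrier,
\begin{equation}
\sigma_1\,\E[R]\le10^6\,\big(\E[L]+\sigma_n\big).
\label{eq:contacts}
\end{equation}
\end{thm}

In a queue we take $Z_i=S_i$ and $x_i=a_i$. Then $V_i=b_i$, contacts are packets that do not wait, and $L=\sum_{i=2}^nW_i$. Since $\sigma_n=o(n)$, any schedule that satisfies~\eqref{eq:budget} without feedback lets an expected fraction of at most $10^6\delta/\sigma+o(1)$ of the packets avoid waiting. With full feedback, no packet needs to wait.

We turn to feedback. For a measurable function $\varphi\ge0$ with $\varphi(0)=0$, define
\[
\Gamma_\tau[\varphi]\defeq\begin{cases}\displaystyle\sup_{x>0}\frac{\varphi(x)}{x}&\text{if }\Pb[S<\tau]>0,\\[3mm]\displaystyle\sup_{x:\ \Pb[S<x]>0}\frac{\E[\varphi((x-S)_+)]}{\E[(x-S)_+]}&\text{if }\Pb[S<\tau]=0,\end{cases}
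\]
where $x$ is an integer in the discrete setting. We apply this to
\[
\kappa(x)\defeq\KL(P_{S+x}\|P_S)\qquad\text{and}\qquad\nu(x)\defeq\Pb[f(S+x)=0].
\]

\begin{thm}
\label{thm:slope}
For every $\tau\in[0,\infty]$,
\[
\lim_{\lambda\uparrow\mu}\frac{\CF^\tau(\lambda)}{1-\rho}=\sup_{0<\lambda<\mu}\frac{\CF^\tau(\lambda)}{1-\rho}=\Gamma_\tau[\kappa],
\]
where the common value may be infinite.
\end{thm}

Together, Theorems~\ref{thm:main} and~\ref{thm:slope} give the order of the largest gain that feedback can bring to a given queue.

\begin{cor}
\label{cor:gain}
We have
\[
\sup_{0<\lambda<\mu}\frac{\CF(\lambda)}{C(\lambda)}\asymp\frac{\sigma}{\Lambda(\sigma)}\,\sup_{x>0}\frac{\KL(P_{S+x}\|P_S)}{x},
\]
and one side is infinite if and only if the other is. If $\E[e^{tS}]<\infty$ for all $t>0$, then already $\CW(\lambda)/C(\lambda)\to\infty$ as $\lambda\uparrow\mu$.
\end{cor}

The last condition holds for bounded service times. It also holds for unbounded ones such as the Poisson and half-normal laws. In the bounded case we can identify the rate of divergence.

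\begin{thm}
\label{thm:bounded}
Suppose that $f$ vanishes outside a bounded interval $[s_1,s_2]$. In the continuous setting, suppose also that the restriction of $f$ to $[s_1,s_2]$ is Lipschitz. Then, for every $\tau\in[0,\infty]$, we have $0<\Gamma_\tau[\nu]<\infty$ and
\[
\CF^\tau(\lambda)\sim\Gamma_\tau[\nu]\,(1-\rho)\ln\frac1{1-\rho}\qquad\text{as }\lambda\uparrow\mu .
\]
Hence $\CF^\tau(\lambda)/C(\lambda)$ grows like $\ln\frac1{1-\rho}$, up to factors depending on $P_S$.
\end{thm}

The two examples of~\cite{AT}, namely $S$ uniform on $[0,1]$ and $S$ uniform on $\{1,2\}$, have $\Gamma_\tau[\nu]=1$ and $\Gamma_\tau[\nu]=1/2$, respectively, for all $\tau$. If instead $\Pb[S=1]=3/4$ and $\Pb[S=2]=1/4$, the coefficient is $13/28$ under weak feedback and $1/2$ under full feedback. In general it depends on $\tau$ only through whether $\Pb[S<\tau]$ is positive.

\begin{rem}
The single-letter bound in~\cite[Proposition~6]{ST} optimizes over idle times $(X-(S_1-\tau)_+)_+$ with $X$ independent of $S_1$. However, a g-feedback encoder can let $X$ depend on $\min\{S_1,\tau\}$. Our scheme does so and can exceed that bound. Take $\tau=2$ and let $S$ equal $1,2,3$ with probabilities $0.8,0.1,0.1$. Theorem~\ref{thm:bounded} gives the coefficient $1/3$, while by~\eqref{eq:dual} below the single-letter expression has coefficient at most $0.92/2.9<1/3$. We use only the model of~\cite{ST}, and none of its bounds.
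\end{rem}

\section{Proofs}
\label{s:proofs}
We begin with Theorem~\ref{thm:contacts} and deduce the converse part of Theorem~\ref{thm:main}. Then come the achievability part, Theorems~\ref{thm:slope} and~\ref{thm:bounded}, and the corollaries.

\subsection{Proof of Theorem~\ref{thm:contacts}}
We may assume that $Z$ is not constant. Put
\begin{equation}
X_i\defeq x_i-(Z_1+\cdots+Z_{i-1}).
\label{eq:X}
\end{equation}
By induction, $V_i-(Z_1+\cdots+Z_{i-1})=\max_{j\le i}X_j$. Therefore
\begin{equation}
i\text{ is a contact}\iff X_i=\max_{j\le i}X_j,\qquad\qquad L=\max_{j\le n}X_j-X_1 .
\label{eq:records}
\end{equation}
Adding a constant $c$ to every $Z_i$ and $(i-1)c$ to $x_i$ changes none of these quantities. We are thus free to center $Z$ at its mean or at a median.

We use four lemmas. The first collects facts about $\sigma_k$. The second bounds $\E[R]$ when steps of one size account for a fixed share of $\sigma_1$. The last two deal with laws for which $\sigma_1$ is spread over many scales.

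\begin{lemma}
\label{lem:spread}
The sequence $\sigma_k$ is nondecreasing and subadditive, and $\sigma_k=o(k)$. Moreover $\sigma_k\ge\sigma_1\sqrt{k}/3$. If $0$ is a median of $Z$, then
\begin{equation}
\sigma_k\ge\frac18\int_0^\infty\min\{1,k\,\Pb[|Z|>t]\}\,dt .
\label{eq:tail}
\end{equation}
\end{lemma}
\begin{proof}
The first three properties follow from conditioning, the triangle inequality, and the law of large numbers in $L^1$. Let $\widetilde Z_i=Z_i-Z_i'$, where $(Z_i')$ is an independent copy of $(Z_i)$. Then $2\sigma_k\ge\E|\sum_{i\le k}\widetilde Z_i|$ and $\E|\widetilde Z_1|\ge\sigma_1$. Given the magnitudes $z_i=|\widetilde Z_i|$, the sum has the law of $\sum\pm z_i$ with independent fair signs.

Khintchine's inequality with its optimal constant~\cite{Szarek} states that $\E|\sum\pm z_i|\ge(\sum z_i^2/2)^{1/2}$. The right side is at least $\sum z_i/\sqrt{2k}$. Hence $\sigma_k\ge\sigma_1\sqrt{k/8}\ge\sigma_1\sqrt k/3$.

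By Jensen's inequality we also have $\E|\sum\pm z_i|\ge\max_iz_i$. If $0$ is a median of $Z$, then $\Pb[|\widetilde Z_1|>t]\ge\frac12\Pb[|Z|>t]$. Since $1-(1-p)^k\ge\frac12\min\{1,kp\}$,
\[
\Pb\Big[\max_{i\le k}|\widetilde Z_i|>t\Big]\ge\tfrac14\min\{1,k\,\Pb[|Z|>t]\}.
\]
Integrating over $t$ gives~\eqref{eq:tail}.
\end{proof}

\begin{lemma}
\label{lem:onescale}
Suppose that $\Pb[Z\le c]\ge q$ and $\Pb[Z\ge c+\beta]\ge q$ for some $c\in\mathbb{R}$ and $\beta,q>0$. Then
\[
q\beta\,\E[R]\le5\beta+50\,\E[L].
\]
\end{lemma}
\begin{proof}
By scaling, assume $\beta=1$. We construct a potential that dominates the contact probability, contracts under each step, and can be restored only through lift. For $u,v\ge0$ let
\[
\phi(u,v)\defeq\max_{0\le t\le1}\big[(2t-t^2)u-10tv\big]=\frac{(u-5v)_+^2}{u},
\]
where the last expression is read as $0$ if $u=0$. The first expression shows that $\phi$ is convex, nondecreasing in $u$, and $10$-Lipschitz in $v$. Also $0\le\phi(u,v)\le u=\phi(u,0)$. For an integrable random variable $V$ define
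\[
F_V(y)\defeq\Pb[V\le y],\qquad G_V(y)\defeq\E[(y-V)_+],\qquad\Phi(V)\defeq\sup_y\phi\big(F_V(y),G_V(y)\big)\le1 .
\]
We claim the following.
\begin{enumerate}
\item[(a)] If $V\ge x$ almost surely, then $\Phi(V)\ge\Pb[V=x]$.
\item[(b)] If $V'\ge V$ almost surely, then $\Phi(V')\le\Phi(V)+10\,\E[V'-V]$.
\item[(c)] If $Z$ is independent of $V$, then $\Phi(V+Z)\le(1-q/5)\,\Phi(V)$.
\end{enumerate}
For (a), take $y=x$. For (b), use $F_{V'}\le F_V$ and $|G_{V'}-G_V|\le\E[V'-V]$.

For (c), take any $y_1,y_2$ with $y_2\ge y_1+1$, and write $u_j=F_V(y_j)$ and $v_j=G_V(y_j)$. We first show that
\begin{equation}
\phi\Big(\frac{u_1+u_2}2,\frac{v_1+v_2}2\Big)\le\frac9{10}\,\Phi(V).
\label{eq:mid}
\end{equation}
Note that $v_2\ge u_1$. If $u_2\le4u_1$, then $u_1+u_2\le5(v_1+v_2)$ and the left side of~\eqref{eq:mid} is zero. If $u_2>4u_1$, we use $u_j-5v_j\le\sqrt{\Phi(V)u_j}$ to bound it by
\[
\Phi(V)\,\frac{(\sqrt{u_1}+\sqrt{u_2})^2}{2(u_1+u_2)}=\Phi(V)\Big(\frac12+\frac{\sqrt{u_1u_2}}{u_1+u_2}\Big)\le\Phi(V)\Big(\frac12+\frac25\Big).
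\]

Now write $P_Z=qP_-+qP_++(1-2q)P_*$ with probability measures $P_-$ on $(-\infty,c]$, $P_+$ on $[c+1,\infty)$, and $P_*$ on $\mathbb{R}$. The vector $(F_{V+Z}(y),G_{V+Z}(y))$ is the average of $(F_V(y-z),G_V(y-z))$ over $z\sim P_Z$. Pair a draw from $P_-$ with a draw from $P_+$. A part of weight $2q$ of this average then becomes an average of midpoints as in~\eqref{eq:mid}. By convexity, $\Phi(V+Z)\le(2q\cdot\frac9{10}+1-2q)\Phi(V)$, which is (c).

By (b) and (c),
\[
\Phi(V_{i+1})\le(1-q/5)\,\Phi(V_i)+10\,\E[(x_{i+1}-V_i-Z_i)_+].
\]
Summing over $i<n$ gives $\frac q5\sum_{i\le n}\Phi(V_i)\le1+10\,\E[L]$. Finally, $\E[R]\le\sum_{i\le n}\Phi(V_i)$ by (a).
\end{proof}

\begin{lemma}
\label{lem:variance}
If $Z$ has finite variance, then for every $s\in(0,1]$,
\[
\sigma_1\E[R]\le sn\sigma_1+2\ln(1/s)\,\E[L]+\sqrt{8n\Var(Z)} .
\]
\end{lemma}
\begin{proof}
Assume $\E[Z]=0$ and fix $u\in(0,1/2]$. Let $T_u(V)$ be the minimum of $\E[\chi V]$ over random variables $0\le\chi\le1$ with $\E[\chi]=u$. The minimum is attained by a function of $V$ that equals $1$ below a $u$-quantile of $V$ and $0$ above it. Using this minimizer as a test variable, we get
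\begin{equation}
T_u(V')\le T_u(V)+\E[V'-V]\ \text{ if }V'\ge V,\qquad\qquad T_u(V_i+Z_i)\le T_u(V_i).
\label{eq:Tu}
\end{equation}

Let $p_i=\Pb[V_i=x_i]$. When $p_i\ge2u$, the second inequality can be improved. In that case $T_u(V_i)=ux_i$. Let $\psi(Z)\in[0,1]$ equal $1$ below a median $m$ of $Z$, equal $0$ above it, and have mean $1/2$. Then
\[
\sigma_1=\E[(1-2\psi(Z))(Z-m)]=-2\,\E[\psi(Z)Z].
\]
The test variable $\chi=(2u/p_i)\,\one\{V_i=x_i\}\,\psi(Z_i)$ therefore gives
\begin{equation}
T_u(V_i+Z_i)\le T_u(V_i)-u\sigma_1 .
\label{eq:drop}
\end{equation}

Let $n_u$ be the number of $i\le n$ with $p_i\ge2u$. Chaining~\eqref{eq:Tu} and~\eqref{eq:drop} yields
\[
T_u(V_n+Z_n)\le ux_1+\E[L]-u\sigma_1n_u .
\]
On the other hand, $V_n+Z_n\ge x_1+Z_1+\cdots+Z_n$. By the Cauchy--Schwarz inequality, $T_u(V_n+Z_n)\ge ux_1-\sqrt{un\Var(Z)}$. Hence
\[
\sigma_1n_u\le\frac{\E[L]}u+\sqrt{\frac{n\Var(Z)}u}.
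\]
We have $\E[R]=\sum_ip_i=2\int_0^{1/2}n_u\,du$. The lemma follows by using $n_u\le n$ for $u\le s/2$ and the last display for $u>s/2$.
\end{proof}

Let $K_n$ be the smallest constant such that $\sigma_1\E[R]\le K_n(\E[L]+\sigma_m)$ holds for all nonconstant integrable step laws and all barriers of any length $m\le n$. The sequence $K_n$ is nondecreasing. Since $R\le m$ and $\sigma_1\le\sigma_m$, we have $K_n\le n<\infty$.

For $k\le n$, cut $\{1,\ldots,n\}$ into $J=\lceil n/k\rceil$ consecutive blocks $I_1,\ldots,I_J$ of length $k$, the last one possibly shorter. Let $N_k$ be the number of blocks that contain a contact.

\begin{lemma}
\label{lem:blocks}
For $1\le k\le n$, we have $\sigma_k\,\E[N_k]\le4K_n(\E[L]+\sigma_n)$.
\end{lemma}
\begin{proof}
Let $Y_0=X_1$ and $Y_j=\max_{i\in I_j}X_i$. If $I_j$ contains a contact, then $Y_j\ge Y_{j'}$ for all $j'<j$, by~\eqref{eq:records}.

Condition on the steps $Z_l$ with $l$ in an odd-numbered block. The sequence $Y_1,Y_3,Y_5,\ldots$ then has the form~\eqref{eq:X} with a deterministic barrier. Its steps are the sums of the $Z_l$ over $I_2,I_4,\ldots$, which are independent copies of $Z_1+\cdots+Z_k$. Its lift is at most $L$, because $Y_1\ge X_1$. Every odd-numbered block that contains a contact gives a contact of this new sequence. Its length $m$ is at most $J$, so $m\le n$ and $km\le2n$.

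Apply the definition of $K_n$ and remove the conditioning. The expected number of odd-numbered blocks with a contact is at most
\[
\frac{K_n(\E[L]+\sigma_{2n})}{\sigma_k}\le\frac{2K_n(\E[L]+\sigma_n)}{\sigma_k}.
\]
For the even-numbered blocks, condition on the steps in those blocks and argue in the same way with $Y_0,Y_2,Y_4,\ldots$, whose length is $\lfloor J/2\rfloor+1\le J$.
\end{proof}

We now show that every step law and every barrier of length $n$ satisfy
\begin{equation}
\sigma_1\E[R]\le\max\big\{10^6,\ \tfrac12K_n+148\big\}\,(\E[L]+\sigma_n).
\label{eq:boot}
\end{equation}
Applied to all lengths up to $n$, this gives $K_n\le\max\{10^6,K_n/2+148\}$. As $K_n$ is finite, $K_n\le10^6$ follows, which is the theorem. Assume that $0$ is a median of $Z$, so that $\sigma_1=\E|Z|$, and let $\eta=10^{-4}$.

\emph{Case 1: $\beta\,\Pb[|Z|>\beta]>\eta\sigma_1$ for some $\beta>0$.}
Let $q=\frac12\Pb[|Z|>\beta]$. One of the events $\{Z\ge\beta\}$ and $\{Z\le-\beta\}$ has probability at least $q$, and so do both $\{Z\le0\}$ and $\{Z\ge0\}$. Thus Lemma~\ref{lem:onescale} applies. We use it if $nq\ge1$, and we use $R\le n$ otherwise. Together with~\eqref{eq:tail}, this gives
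\[
\tfrac12\eta\sigma_1\E[R]\le q\beta\,\E[R]\le50\,\E[L]+5\beta\min\{1,nq\}\le50\,\E[L]+40\sigma_n ,
\]
and~\eqref{eq:boot} follows.

\emph{Case 2: $\Pb[|Z|>t]\le\eta\sigma_1/t$ for all $t>0$.}
We split $\sigma_1$ evenly between small and large steps. The large steps will limit the number of blocks that contain contacts, and the small steps will limit the number of contacts in each block.

Choose $\ell$ with $\E[\min\{|Z|,\ell\}]=\sigma_1/2$. Then $\ell\ge\sigma_1/2$. With $k=\lfloor\ell/(2\eta\sigma_1)\rfloor$ we have
\[
k\,\Pb[|Z|>\ell]\le\tfrac12\qquad\text{and}\qquad\ell\le4\eta\sigma_1k .
\]
Restricting the integral in~\eqref{eq:tail} to $t>\ell$ gives
\begin{equation}
\sigma_j\ge j\sigma_1/16\qquad\text{for all }j\le k .
\label{eq:linear}
\end{equation}
If $n\le k$, then $\sigma_1\E[R]\le n\sigma_1\le16\sigma_n$ and we are done. So let $n>k$.

Let $\bar Z$ have the law of $Z$ conditioned on $|Z|\le\ell$. Then
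\[
\E[\bar Z^2]\le\E[\min\{Z^2,\ell^2\}]=\int_0^\ell2t\,\Pb[|Z|>t]\,dt\le2\eta\sigma_1\ell\le8\eta^2\sigma_1^2k .
\]
Let $Z^\circ$ be $Z$ clipped to $[-\ell,\ell]$. It has median $0$, so $\sigma(Z^\circ)=\sigma_1/2$. For a median $c\in[-\ell,\ell]$ of $\bar Z$,
\[
\sigma(\bar Z)\ge\E\big[|Z-c|\,\one\{|Z|\le\ell\}\big]\ge\E|Z^\circ-c|-2\ell\,\Pb[|Z|>\ell]\ge\frac{\sigma_1}2-2\eta\sigma_1\ge\frac{\sigma_1}4 .
\]
Apply Lemma~\ref{lem:variance} to $\bar Z$ with $s=\eta$. For any barrier of length at most $k$, the number of contacts $\bar R$ and the lift $\bar L$ of a walk with steps distributed as $\bar Z$ satisfy
\begin{equation}
\sigma_1\E[\bar R]\le33\eta k\sigma_1+8\ln(1/\eta)\,\E[\bar L]\le33\eta k\sigma_1+74\,\E[\bar L].
\label{eq:local}
\end{equation}

Construct the steps from three independent i.i.d.\ sequences. The first consists of copies $\bar Z_i$ of $\bar Z$. The second consists of variables $\widehat Z_i$ with the law of $Z$ conditioned on $|Z|>\ell$. The third consists of Bernoulli variables $\theta_i$ with mean $\Pb[|Z|>\ell]$. Set $Z_i=\bar Z_i$ if $\theta_i=0$, and $Z_i=\widehat Z_i$ otherwise.

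Using the blocks of length $k$, we group the contacts into \emph{episodes}. The first episode starts at index $1$. An episode that starts at $t$ ends at the first $i\ge t$ such that $\theta_i=1$ or $i$ is the last index of its block. The next episode starts at the first contact strictly after $i$. Every contact belongs to an episode.

For each $t$, let $t^*$ be the last index of the block containing $t$, and define:
\begin{itemize}
\item $\mathcal A_t$, the event that an episode starts at $t$;
\item $\mathcal B_t$, the event that $\theta_t=\cdots=\theta_{t^*}=0$, which has probability at least $1/2$;
\item $(\bar R_t,\bar L_t)$, the number of contacts and the lift of the walk~\eqref{eq:walk} with barrier $x_t,\ldots,x_{t^*}$ and steps $\bar Z_t,\bar Z_{t+1},\ldots$.
\end{itemize}
These three objects are independent, because $\mathcal A_t$ depends only on variables with index less than $t$.

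During an episode that starts at $t$, the original walk coincides with the walk defining $(\bar R_t,\bar L_t)$. On $\mathcal A_t\cap\mathcal B_t$ the episode lasts until $t^*$, and at most one episode in each block does so. Therefore
\[
R\le\sum_t\one_{\mathcal A_t}\bar R_t,\qquad\sum_t\one_{\mathcal A_t\cap\mathcal B_t}\le N_k,\qquad\sum_t\one_{\mathcal A_t\cap\mathcal B_t}\bar L_t\le L .
\]
Taking expectations and using~\eqref{eq:local},
\[
\sigma_1\E[R]\le\sum_t\Pb[\mathcal A_t]\big(33\eta k\sigma_1+74\,\E[\bar L_t]\big)\le66\eta k\sigma_1\E[N_k]+148\,\E[L].
\]
By~\eqref{eq:linear} and Lemma~\ref{lem:blocks}, $k\sigma_1\E[N_k]\le64K_n(\E[L]+\sigma_n)$. Since $66\cdot64\,\eta<1/2$, this proves~\eqref{eq:boot}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} -- converse}
If $\delta\ge\sigma$, then~\eqref{eq:CF} and~\eqref{eq:maxent} give
\begin{equation}
C(\lambda)\le\CF(\lambda)\le\lambda\Lambda(\sigma+\delta)\le2\Psi(\lambda).
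\label{eq:light}
\end{equation}
If $\delta\le\sigma$, then
\begin{equation}
(1-\rho)\,\Lambda(\sigma)/\sigma\le2\Psi(\lambda).
\label{eq:heavy}
\end{equation}
It thus suffices to prove that $C(\lambda)\le3\cdot10^8\,(1-\rho)\Lambda(\sigma)/\sigma$.

Fix a code without feedback, and let $B_i=\one\{W_i>0\}$. Given the message, $(b_i)$ is a walk of the form~\eqref{eq:walk} with the deterministic barrier $(a_i)$. Each $i$ with $B_i=1$ is a contact, and $L\le\sum_iW_i$. Let $\Delta\defeq n\delta+\sigma_n$. Apply Theorem~\ref{thm:contacts} and Lemma~\ref{lem:blocks} to each codeword and average over the message. By~\eqref{eq:budget} and Lemma~\ref{lem:spread},
\begin{equation}
\sum_{i=1}^n\Pb[B_i=1]\le10^6\,\frac{\Delta}{\sigma},\qquad\qquad\E[N_k]\le1.2\cdot10^7\,\frac{\Delta}{\sigma\sqrt k}\quad(k\le n).
\label{eq:counts}
\end{equation}

We reveal $B^n$ to the receiver. Since $S_i$ is independent of $(U,B^{i-1},D^{i-1},W_i)$, the chain rule and data processing give
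\begin{align}
I(U;D^n)&\le\sum_{i=1}^n\Big[I(U;B_i\mid B^{i-1},D^{i-1})+I(U;D_i\mid B^i,D^{i-1})\Big]\nonumber\\
&\le H(B^n)+\sum_{i=1}^nI(W_i;D_i\mid B_i).
\label{eq:genie}
\end{align}
The first term accounts for the positions of the idle periods, and the second for their lengths.

\emph{Lengths.} Let $p_i=\Pb[B_i=1]$. The event $B_i=0$ contributes nothing to $I(W_i;D_i\mid B_i)$, so we may assume $p_i>0$. We apply~\eqref{eq:maxent}, bound $h$ by its tangent at $4\sigma$, and use~\eqref{eq:Lam}:
\begin{align*}
I(W_i;D_i\mid B_i)&\le p_i\Big[h\Big(2\sigma+\frac{2\E[W_i]}{p_i}\Big)-H(S)\Big]\\
&\le p_i\Lambda(\sigma)+2h'(4\sigma)\,\E[W_i]\le\Lambda(\sigma)\Big(p_i+\frac{\E[W_i]}\sigma\Big).
\end{align*}
By~\eqref{eq:counts}, the last sum in~\eqref{eq:genie} is at most $(10^6+1)\Delta\Lambda(\sigma)/\sigma$.

\emph{Positions.} Arrange the blocks of lengths $2^j$, $0\le j\le\lceil\log_2n\rceil$, in a binary tree. Call a block \emph{active} if it contains an index with $B_i=1$. Let $\widetilde N_j$ be the number of active blocks at level $j$. We describe $B^n$ from the top down. One bit says whether the root is active, and for each active block at a level $j\ge1$, two bits say which of its children are active. This is a prefix code, so
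\[
H(B^n)\le\Big(3+2\sum_{j\ge1:\ 2^j\le n}\E[\widetilde N_j]\Big)\ln2 .
\]
Since $\widetilde N_j\le N_{2^j}$, the second bound in~\eqref{eq:counts} applies to each term. In the continuous setting we use
\[
\sum_{j\ge1}\frac{2^{-j/2}}{\sigma}\le\frac6\sigma=6h'(\sigma).
\]
In the discrete setting each idle period lasts at least one time unit, so we also have $\E[\widetilde N_j]\le n\delta\le\Delta$. We then use
\[
\sum_{j\ge1}\min\Big\{1,\frac{2^{-j/2}}\sigma\Big\}\le\int_0^\infty\frac{2\,dt}{1+\sigma2^{t/2}}=\frac4{\ln2}\ln\Big(1+\frac1\sigma\Big)\le6h'(\sigma).
\]
In both settings, by~\eqref{eq:Lam},
\[
H(B^n)\le3\ln2+10^8\Delta\,h'(\sigma)\le3\ln2+2\cdot10^8\,\Delta\Lambda(\sigma)/\sigma .
\]

Fano's inequality and~\eqref{eq:genie} now give
\[
(1-\epsilon_n)\ln M_n\le4\ln2+3\cdot10^8\,(n\delta+\sigma_n)\,\Lambda(\sigma)/\sigma .
\]
Multiply by $\lambda/n$ and let $n\to\infty$. The claim follows because $\sigma_n=o(n)$ and $\lambda\delta=1-\rho$.\hfill$\square$

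\subsection{Proof of Theorem~\ref{thm:main} -- achievability}
Let $w=\sigma+\delta$. We construct codes with $N$ packets that achieve every rate below $\Lambda(w)/8$ nats per packet. Each of their codewords has expected total idle time at most $2413wN+O(1)$.

This suffices. Use such a code for the first $N=n\delta/(2500w)+O(1)$ packets, and send all remaining packets at time $a_N$. The remaining packets cause no idle time, so~\eqref{eq:budget} holds for large $n$. Hence
\[
C(\lambda)\ge\frac{\lambda\delta}{2500w}\cdot\frac{\Lambda(w)}8=\frac{\Psi(\lambda)}{20000}.
\]

We use two standard tools. The first is Wiener's maximal inequality~\cite{Durrett}: for i.i.d.\ $\chi_l\ge0$ and $v>0$,
\begin{equation}
\Pb\big[\chi_1+\cdots+\chi_r\le rv\text{ for all }r\ge1\big]\ge1-\E[\chi_1]/v .
\label{eq:maximal}
\end{equation}

The second is random coding with threshold decoding. Let the code symbols $A_i$ be i.i.d., let $Y_i$ be functions of the departure times, and let $\psi\ge0$ satisfy $\E[\psi(A_1,y)]\le1$ for every $y$. Suppose that the transmitted codeword satisfies
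\begin{equation}
\ln\frac{1+\psi(A_i,Y_i)}2\ge\xi_i
\label{eq:score}
\end{equation}
for a stationary, ergodic, integrable sequence $(\xi_i)$. Then every rate below $\E[\xi_1]$ nats per symbol is achievable. Indeed, fix $\gamma<\E[\xi_1]$, and accept a codeword of $r$ symbols if $\prod_{i\le r}\frac12(1+\psi(A_i,Y_i))\ge e^{r\gamma}$. By the ergodic theorem, the transmitted codeword is accepted with probability tending to one. By Markov's inequality, an independent codeword is accepted with probability at most $e^{-r\gamma}$.

To obtain stationary sequences, we extend $(S_i)$ to an i.i.d.\ sequence indexed by all integers.

\emph{Case A: the continuous setting, or the discrete setting with $w>1/64$.}
Let $m=\E[S]$. We have $\E[(S-m)_+]=\E[(m-S)_+]=\frac12\E|S-m|\le\sigma$. Put $v=740w$, rounded up in the discrete setting, so that $v\le804w$. In both settings $h(4w)\le\ln(185w)$; in the discrete one this follows from $h(x)\le\ln(e(1+x))$. Thus
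\[
\ln v-H(S)\ge\Lambda(w)+\ln4 .
\]
Let $t_i=i(m+2v)$, rounded down in the discrete setting. Let $A_i$ be uniform on $[0,v)$ or on $\{0,\ldots,v-1\}$, and send packet $i$ at time $a_i=t_i+A_i$. For $j<i$,
\[
t_i-a_j\ge(i-j)(m+v)\qquad\text{and}\qquad a_i-a_{i-1}\le m+3v .
\]
For $i\ge2$ we have $W_i\le(a_i-a_{i-1}-S_{i-1})_+$. So $\E[W_i]\le3v+\sigma\le2413w$ for every codeword, and $W_1\le m+3v$.

Let $\mathcal G_i$ be the event that $\sum_{l=j}^{i-1}(S_l-m)_+\le(i-j)v$ for all integers $j<i$. It is independent of $S_i$, and $\Pb[\mathcal G_i]\ge1/2$ by~\eqref{eq:maximal}. On $\mathcal G_i$, for $i\ge2$,
\[
d_{i-1}=\max_{1\le j<i}\big(a_j+S_j+\cdots+S_{i-1}\big)\le t_i .
\]
Hence $Y_i\defeq d_i-t_i$ equals $A_i+S_i$ on $\mathcal G_i$, and this also holds for $i=1$. Take $\psi(a,y)=vf(y-a)$. Then~\eqref{eq:score} holds with $\xi_i=\one_{\mathcal G_i}\ln(vf(S_i))-\ln2$, and
\[
\E[\xi_1]=\Pb[\mathcal G_1]\,(\ln v-H(S))-\ln2\ge\Lambda(w)/2 .
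\]

\emph{Case B: the discrete setting with $w\le1/64$.}
Here the service is nearly deterministic, and we use pulse-position modulation. Let $s_0$ be an integer median of $S$ and let $k=\lfloor1/(4w)\rfloor$. Then $k\ge16$ and $k\ge1/(8w)$. Group the packets into frames of $k$. Let $t_i=i(ks_0+2)$ and let $A_i$ be uniform on $\{1,\ldots,k\}$. Send the $r$th packet of frame $i$ at time
\[
t_i+(r-1)s_0+\one\{r\ge A_i\}.
\]
All interarrival times are at least $s_0$, and their excess over $s_0$ totals $2$ per frame. Every frame after the first thus has expected idle time at most $2+k\sigma\le17wk$.

Let $\chi_l$ be the sum of $|S-s_0|$ over the service times of frame $l$. Let $\mathcal G_i$ be the event that $\sum_{l=j}^i\chi_l\le(i-j+1)/2$ for all integers $j\le i$. By~\eqref{eq:maximal}, $\Pb[\mathcal G_i]\ge1-2k\sigma\ge1/2$. On $\mathcal G_i$, all packets of earlier frames have departed by time
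\[
\max_{1\le j<i}\Big(t_j+1+(i-j)ks_0+\sum_{l=j}^{i-1}\chi_l\Big)\le\max_{1\le j<i}\big(t_i+1-(i-j)\big)\le t_i .
\]
Moreover, the integer $\chi_i$ is zero on $\mathcal G_i$. Each packet of frame $i$ then departs exactly $s_0$ after it arrives. So the receiver can form an estimate $Y_i$ that equals $A_i$ on $\mathcal G_i$.

Take $\psi(a,y)=k\,\one\{a=y\}$ and $\xi_i=\one_{\mathcal G_i}\ln k-\ln2$. Then $\E[\xi_1]\ge\frac14\ln k$ nats per frame. Finally,
\[
\Lambda(w)\le h(1/k)\le\frac{1+\ln(1+k)}k\le\frac{2\ln k}k ,
\]
so every rate below $\Lambda(w)/8$ nats per packet is achievable.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:slope}}
We derive an upper and a lower bound that will also serve for Theorem~\ref{thm:bounded}.

\emph{Upper bound.} If $\Gamma_\tau[\varphi]$ is finite, every g-feedback code satisfies
\begin{equation}
\E[\varphi(W_i)]\le\Gamma_\tau[\varphi]\,\E[W_i],\qquad i\ge2 .
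\label{eq:phi}
\end{equation}
This is immediate if $\Pb[S<\tau]>0$. Otherwise $c_j=b_j+\tau$ for all $j$, so $a_i-b_{i-1}$ is a function of $(U,S^{i-2})$ and is independent of $S_{i-1}$. Since $W_i=(a_i-b_{i-1}-S_{i-1})_+$, we obtain~\eqref{eq:phi} by conditioning on $a_i-b_{i-1}$.

For a probability law $Q$, write $\kappa_Q(x)=\KL(P_{S+x}\|Q)$. We have $I(U;D^n)\le\sum_iI(W_i;D_i)$ and $I(W_i;D_i)\le\E[\kappa_Q(W_i)]$. The term $i=1$ is $O(\ln n)$ by~\eqref{eq:maxent} and~\eqref{eq:budget}. Fano's inequality gives
\begin{equation}
(1-\epsilon_n)\ln M_n\le\sum_{i=2}^n\E[\kappa_Q(W_i)]+O(\ln n).
\label{eq:fano}
\end{equation}
Taking $Q=P_S$ and using~\eqref{eq:phi} and~\eqref{eq:budget}, we get $\CF^\tau(\lambda)\le(1-\rho)\Gamma_\tau[\kappa]$ for every $\lambda$.

\emph{Lower bound.} Fix an $x$ allowed in the definition of $\Gamma_\tau$. We send one binary symbol with each pair of packets $(i-1,i)$, $i$ even. The first packet is sent at time $c_{i-2}$, with $c_0=0$. Since $c_{i-2}\le d_{i-2}$, it causes no idle time. For the symbol $0$, the second packet is sent at time $c_{i-1}$, and $W_i=0$. For the symbol $1$, we proceed as follows.
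\begin{itemize}
\item If $\Pb[S<\tau]=0$, send it at time $b_{i-1}+x\ge c_{i-1}$. Then $W_i=(x-S_{i-1})_+$.
\item If $\Pb[S<\tau]>0$, send it at time $c_{i-1}+x\,\one\{c_{i-1}-b_{i-1}<\tau\}$. Then $W_i=x\,\one\{S_{i-1}<\tau\}$.
\end{itemize}
Let $S'$ be the first service time of a pair and $W$ the idle time caused by the symbol $1$. In both cases,
\begin{equation}
\sup_x\frac{\E[\varphi(W)]}{\E[W]}=\Gamma_\tau[\varphi].
\label{eq:sup}
\end{equation}

The pairs $(D_{i-1},D_i)$ are the outputs of a memoryless channel with binary input. Its output laws are $P_0=P_{(S',S)}$ and $P_1=P_{(S',W+S)}$, and the symbol $1$ costs $\E[W]$. For small $\delta$, let $p=2\delta/\E[W]$ and $P_p=(1-p)P_0+pP_1$. By the coding theorem with an input cost~\cite{Gallager}, we can achieve the mutual information of a Bernoulli$(p)$ input while meeting~\eqref{eq:budget}. This information is at least $p\,\KL(P_1\|P_p)$ per pair. Therefore
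\begin{equation}
\frac{\CF^\tau(\lambda)}{1-\rho}\ge\frac{\KL(P_1\|P_p)}{\E[W]}.
\label{eq:onoff}
\end{equation}
As $\lambda\uparrow\mu$ we have $p\to0$. Lower semicontinuity of relative entropy gives $\liminf\KL(P_1\|P_p)\ge\KL(P_1\|P_0)=\E[\kappa(W)]$. The theorem follows from~\eqref{eq:sup}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bounded}}
Let $\mathcal S=\{f>0\}$, and let $|\mathcal S|$ be its Lebesgue measure or its cardinality. Let $\alpha\ge1$ bound both $f$ and its Lipschitz constant on $[s_1,s_2]$. In the discrete setting $\alpha=1$ will do. Separating the cases $s+x\le s_2$ and $s+x>s_2$, we get
\begin{equation}
\nu(x)\le\int_{\mathcal S}\big(f(s)-f(s+x)\big)_+\,ds\le\alpha(|\mathcal S|+1)\,x .
\label{eq:nu}
\end{equation}
So $\Gamma_\tau[\nu]$ is finite. It is positive because $\nu(x)=1$ for all large $x$. Note also that $\ln(1/\delta)\sim\ln\frac1{1-\rho}$.

\emph{Lower bound.} In the binary channel above, consider the event that the second output coordinate lies outside $\mathcal S$. It has probability $0$ under $P_0$ and $\E[\nu(W)]$ under $P_1$. By data processing,
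\[
\KL(P_1\|P_p)\ge\E[\nu(W)]\ln(1/p)-\ln2 .
\]
For fixed $x$ we have $\ln(1/p)\sim\ln(1/\delta)$. The lower bound now follows from~\eqref{eq:onoff} and~\eqref{eq:sup}.

\emph{Upper bound.} For $y\ge0$ let $f_\delta(y)=f(y)+\delta e^{-y}/2$. Let $Q$ have density proportional to $f_\delta$. The total mass of $f_\delta$ is at most $1+\delta$, so
\[
\kappa_Q(x)\le\delta+\int_{\mathcal S}f(s)\ln\frac{f(s)}{f_\delta(s+x)}\,ds .
\]
The points with $s+x\notin\mathcal S$ contribute at most $\nu(x)[\ln(1/\delta)+\ln(2\alpha)+s_2+x]$. By~\eqref{eq:nu} and $\nu\le1$, this is $\nu(x)\ln(1/\delta)+O(x)$, uniformly in $x$ and $\delta$.

For the points with $s+x\in\mathcal S$, we have $f(s)-f_\delta(s+x)\le\alpha x$. We combine this with the elementary inequality $u\ln(u/v)\le(u-v)_+(1+\ln_+(u/v))$. These points contribute at most
\[
\alpha x\int_{\mathcal S}\Big(1+\ln_+\frac{\alpha}{f_\delta(y)}\Big)dy .
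\]
After division by $\ln(1/\delta)$, the integrand is uniformly bounded for small $\delta$ and tends to zero at every point of $\mathcal S$. The integral is therefore $o(\ln(1/\delta))$. Altogether,
\begin{equation}
\kappa_Q(x)\le\delta+\big(\nu(x)+\omega(\delta)\,x\big)\ln(1/\delta),
\label{eq:dual}
\end{equation}
where $\omega(\delta)\ge0$ does not depend on $x$ and tends to zero with $\delta$. Substituting in~\eqref{eq:fano} and using~\eqref{eq:phi} and~\eqref{eq:budget} gives
\[
\CF^\tau(\lambda)\le(1-\rho)\Big[1+\big(\Gamma_\tau[\nu]+\omega(\delta)\big)\ln(1/\delta)\Big].
\]
This proves the asymptotic formula. The statement about $\CF^\tau(\lambda)/C(\lambda)$ follows from Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:regular} and~\ref{cor:gain}}
For Corollary~\ref{cor:regular}, let $r=\delta/\sigma$. We have $\ln(\sigma/A)\le H(S)\le\ln(2e\sigma)$, and hence
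\[
\ln\big(2(1+r)\big)\le\Lambda(\sigma+\delta)\le\ln\big(4eA(1+r)\big).
\]
So $\Psi(\lambda)/\lambda$ is within factors depending only on $A$ of $\frac r{1+r}(1+\ln(1+r))$. This quantity lies between $\ln(1+r)$ and $2\ln(1+r)$. A log-concave density of unit variance is bounded by $1$~\cite[Lemma~5.5]{LV}. Since $\sigma\le\sqrt{\Var(S)}$, we may take $A=1$ for log-concave densities.

For Corollary~\ref{cor:gain}, let $\Theta=\sigma\Gamma_\infty[\kappa]/\Lambda(\sigma)$. As $\lambda\uparrow\mu$ we have $\Psi(\lambda)/(1-\rho)\to\Lambda(\sigma)/\sigma$, so $\CF(\lambda)/\Psi(\lambda)\to\Theta$ by Theorem~\ref{thm:slope}. Theorem~\ref{thm:main} then shows that $\sup_\lambda\CF(\lambda)/C(\lambda)\ge\Theta/K$. Since $\CF(\lambda)\ge C(\lambda)$, it also shows that $\Theta\ge1/K$.

Conversely, if $\delta\le\sigma$, then Theorems~\ref{thm:main} and~\ref{thm:slope} together with~\eqref{eq:heavy} give $\CF(\lambda)/C(\lambda)\le2K\Theta$. If $\delta\ge\sigma$, then~\eqref{eq:light} gives $\CF(\lambda)/C(\lambda)\le2K\le2K^2\Theta$.

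Finally, suppose that all exponential moments of $S$ are finite. The variational formula for relative entropy gives $\kappa(x)\ge tx-\ln\E[e^{tS}]$ for every $t>0$. Letting $x\to\infty$ in the definition of $\Gamma_0$ yields $\Gamma_0[\kappa]\ge t$. Thus $\Gamma_0[\kappa]=\infty$, and $\CW(\lambda)/C(\lambda)\to\infty$ by Theorems~\ref{thm:main} and~\ref{thm:slope}.\hfill$\square$

\section{Concluding remarks}
\label{s:conclusion}
Under our standing assumptions, three parameters of the service time fix the capacity of a FIFO queue without feedback, up to absolute constants, at every output rate. The feedback capacity depends on finer features of the service law. For bounded service times it exceeds the capacity without feedback by a factor that diverges in heavy traffic, and weak feedback is enough to produce this divergence.

These statements concern a fixed output rate. We claim no unbounded gain for the capacities optimized over $\lambda$. Also, a constant-factor estimate cannot decide whether $C(\lambda)<\CF(\lambda)$ when the two are of the same order.

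It would be useful to know the best constant in Theorem~\ref{thm:contacts}, which we expect to be far smaller than ours. Two further problems are to find the exact heavy-traffic coefficient of $C(\lambda)$ for a bounded service time, and to find an analogue of Theorem~\ref{thm:main} for $\CW(\lambda)$ that is uniform in the service law and the rate.

\end{document}
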